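# Enlarging Learnable Classes with at Most One Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kötzing and Stephan showed that no effective procedure extends every explanatory learner of a non-dense class, and that there are two procedures such that each learner is extended by one of them. We strengthen both results. We construct an infinite list of procedures such that none ever loses a learnt function and, for each learner, all but at most one add infinitely many functions. The same list works for explanatory learning, behaviourally correct learning and their anomaly hierarchies. We then show that an oracle can extend all learners if and only if it computes a function which is diagonally non-recursive relative to the halting problem. This strength is needed already for learners of everywhere sparse classes, while one effective procedure extends all other learners. Finally, we settle both open questions of the same authors on the necessity of their criteria for constructive unionability.

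## 1 Introduction

In Gold's model of inductive inference [6], a learner reads the values of a recursive function $f$ one at a time and conjectures programs. It learns $f$ *explanatorily* (**Ex**) if the conjectures settle on one program for $f$. It learns $f$ *behaviourally correctly* (**BC**) [2] if almost all conjectures compute $f$. Case and Smith [5] studied the hierarchies obtained by allowing the programs to have anomalies.

No learner learns all recursive functions under **Ex** or **BC**. Moreover, by the non-union theorem of Bārzdiņš [2] and Blum and Blum [3], two learners cannot in general be merged. Nevertheless, Case and Fulk [4] proved that every learner can be improved to learn infinitely many additional functions. The improvement can be found effectively when the class learnt is dense. They asked how much nonconstructive information is needed in general. Jain, Kötzing and Stephan [7, Theorems 31 and 33] gave the following answers for **Ex**.

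1. No effective procedure properly extends every learner whose class is not dense.
2. The learners can be split into two sets, each of which has an effective procedure extending its members infinitely.

The second result makes no claim about a procedure applied to a learner from the other set. We obtain the following stronger results. They hold for **Ex** and **BC**, for their versions with any fixed number of anomalies, and for $\mathbf{Ex}^*$.

1. There is an infinite effective list of procedures, none of which ever loses a function. For each learner, *all but at most one* of them add infinitely many functions (Corollary 8). In particular, any two procedures from the list suffice, and a randomised procedure can extend all learners at once with probability arbitrarily close to $1$. The added functions can even include a copy of any prescribed **Ex**-learnable class (Theorem 7).
2. A single effective procedure extends every learner whose class is dense above some finite sequence (Theorem 11). No effective procedure extends all remaining learners, namely those whose classes are everywhere sparse, even with the halting problem $K$ as an oracle (Corollary 14).
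3. An oracle computes extensions of all learners if and only if it computes a function which is diagonally non-recursive relative to $K$ (Theorem 13). This determines the nonconstructive information in the question of Case and Fulk exactly, in terms of Turing degrees.

The paper [7] also considers classes which can be added effectively to every learner, or to every single function given by an index. These are called *constructively* **Ex**-*unionable* and *constructively singleton*-**Ex**-*unionable*. A learner which is both weakly confident and weakly reliable suffices for the first property, and a weakly confident learner suffices for the second. Both converses are left open there.

We prove the second converse (Theorem 16) and refute the first: a constructively **Ex**-unionable class need not have any weakly reliable learner (Theorem 21). We also characterise the classes which can be added to a learner by watching only its conjectures (Theorem 17).

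## 2 Preliminaries

Our notation follows [7]; for recursion theory see Rogers [12]. Let $\mathcal R$ be the class of total recursive functions and $\varphi_0,\varphi_1,\ldots$ an acceptable numbering. Fix an index $z$ of the empty function and a one-one recursive function $\mathrm{pad}$ with $\varphi_{\mathrm{pad}(i,j)}=\varphi_i$. A total function $F$ is *diagonally non-recursive relative to $K$* if $F(x)\ne\varphi^K_x(x)$ whenever the latter is defined.

Functions are identified with their sequences of values, and $f[t]$ is the prefix of $f$ of length $t$. We write $\preceq$ for the prefix relation and use juxtaposition for concatenation. Two sequences are *comparable* if one is a prefix of the other. Fix a recursive one-one enumeration $\rho_0,\rho_1,\ldots$ of all finite sequences of natural numbers. A class $\mathcal S\subseteq\mathcal R$ is *everywhere sparse* if every finite sequence has a finite extension which is a prefix of no member of $\mathcal S$.

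A *learner* is a partial recursive map from finite sequences to $\mathbb N\cup\{?\}$, and $M_e$ is the $e$-th learner. A learner *converges* on $f$ if its outputs on $f[0],f[1],\ldots$ are eventually equal to one natural number. For a partial function $\eta$, write $\eta=^a f$ if $\eta$ is undefined or different from $f$ on at most $a$ arguments. For $a=*$, any finite number of such arguments is allowed.

**Definition 1** (see [2, 5, 6]). Let $f\in\mathcal R$ and let $M$ be defined on all prefixes of $f$.

(a) For $a\in\mathbb N\cup\{*\}$, $f\in\mathbf{Ex}^a(M)$ iff $M$ converges on $f$ to an $i$ with $\varphi_i=^a f$.

(b) For $a\in\mathbb N$, $f\in\mathbf{BC}^a(M)$ iff $\varphi_{M(f[t])}=^a f$ for almost all $t$.

(c) $f\in\mathbf{Fin}(M)$ iff, after finitely many question marks, $M$ outputs one fixed index of $f$ forever.

The superscript $0$ is omitted. Let $\mathcal I$ be the collection of criteria in (a) and (b), and put $\mathbf B(M)=\bigcup_{a\in\mathbb N}\mathbf{BC}^a(M)$. Then
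$$\mathbf{Ex}(M)\subseteq I(M)\subseteq\mathbf B(M)\qquad\text{for all }I\in\mathcal I.$$
The criterion $\mathbf{BC}^*$ must be excluded, since Harrington showed that one learner $\mathbf{BC}^*$-learns all of $\mathcal R$ (see [5]).

**Definition 2** (see [7, 11]). A total learner is *weakly confident* if on every $f\in\mathcal R$ it converges or almost always outputs ?. It is *weakly reliable* if it **Ex**-learns every $f\in\mathcal R$ on which it converges. A class is in **WConf**, **WRel** or **WConfRel** if it has an **Ex**-learner with the first property, the second property or both properties, respectively.

**Definition 3.** (a) $N$ *$I$-improves* $M$ if $I(M)\subsetneq I(N)$. It does so *infinitely* if in addition $I(N)\setminus I(M)$ is infinite.

(b) A learner is *plain* if it is total and never outputs ?.

(c) For plain $N$ and $L$, we say that $N$ *preserves* $L$ if, for every $f\in\mathbf B(L)$, $N(f[t])=L(f[t])$ for almost all $t$.

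If $N$ preserves $L$, then $I(L)\subseteq I(N)$ for all $I\in\mathcal I$. The usual delaying argument lets us work with plain learners.

**Proposition 4.** There are uniformly recursive plain learners $L_0,L_1,\ldots$ such that $I(M_e)\subseteq I(L_e)$ for all $I\in\mathcal I$, and $L_e$ is weakly reliable whenever $M_e$ is.

*Proof.* On input $\sigma$, the learner $L_e$ spends $|\sigma|$ steps computing $M_e(\sigma[0]),M_e(\sigma[1]),\ldots$ in succession, where each computation takes at least one step. It outputs the last value obtained. If there is none, or if that value is ?, it outputs $\mathrm{pad}(z,|\sigma|)$ instead.

Suppose $M_e$ is defined on all prefixes of $f$. After an initial delay, $L_e$ repeats each output of $M_e$ on $f$ a finite positive number of times, with the question marks replaced by pairwise distinct indices. This gives the inclusions. It also shows that if $L_e$ converges on $f$, then $M_e$ converges to the same index. □

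## 3 Extendability with at Most One Exception

We start with a form of the standard diagonalisation against behaviourally correct learners; compare [5] and [7, Proposition 30].

**Definition 5.** Fix a plain learner $L$. A finite or infinite sequence $\eta$ *refutes* its finite prefix $\tau$ if more than $|\tau|$ arguments $x$ in the domain of $\eta$ satisfy $\varphi_{L(\tau)}(x){\downarrow}\ne\eta(x)$.

Let $\nu(\sigma)$ be the first finite $\eta$, found in an exhaustive effective search, which refutes some $\tau$ with $\sigma\preceq\tau\preceq\eta$. Call $\sigma$ *dead* if $\nu(\sigma)$ is undefined.

The function $\nu$ is partial recursive, uniformly in $L$. When defined, $\nu(\sigma)$ properly extends $\sigma$.

**Lemma 6.** (a) If $\sigma$ is dead and $\sigma\preceq\tau$, then $\varphi_{L(\tau)}$ has finite domain. Hence no member of $\mathbf B(L)$ has a dead prefix.

(b) If $f$ refutes infinitely many of its prefixes, then $f\notin\mathbf B(L)$ and $f$ has no dead prefix.

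*Proof.* (a) Otherwise, choose $|\tau|+1$ arguments $x\ge|\tau|$ in the domain of $\varphi_{L(\tau)}$. An extension of $\tau$ which disagrees with $\varphi_{L(\tau)}$ on all of them refutes $\tau$, so $\nu(\sigma)$ is defined.

(b) For every $a$, infinitely many conjectures of $L$ on $f$ have more than $a$ errors. Also, every prefix $\sigma$ of $f$ is extended by a prefix which $f$ refutes, so $\nu(\sigma)$ is defined. □

A *recursive embedding* is a map $\Theta:\mathbb N^{\mathbb N}\to\mathbb N^{\mathbb N}$ such that one oracle algorithm computes $\Theta(g)$ from $g$ and another computes $g$ from $\Theta(g)$, for all $g$. Such maps are used to transfer learnable classes in [7, Section 5].

The two procedures of [7, Theorem 33] correspond to two guesses: that a diagonalisation continues forever, and that it gets stuck. We use the same guesses, but implement them so that a wrong guess does no harm. A procedure can then make different guesses for different values of $f(0)$. The $j$-th procedure makes the first guess when $f(0)=j$ and the second guess otherwise. It fails only if all its guesses are wrong.

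Below, "$j\ne\chi(e)$" includes the case where $\chi(e)$ is undefined.

**Theorem 7.** There are a recursive function $h$ and a partial $K$-recursive function $\chi$ such that the following hold for all $e$ and $j$.

(a) For every $d$, the learner $M_{h(e,d,j)}$ is plain and preserves $L_e$.

(b) If $j\ne\chi(e)$, then there is a recursive embedding $\Theta$ whose range is disjoint from $\mathbf B(L_e)$ and which satisfies
$$\Theta(J(M_d))\subseteq J(M_{h(e,d,j)})$$
for every $d$ and every $J\in\{\mathbf{Ex},\mathbf{BC}\}$.

*Proof.* Take $\nu$ with respect to $L_e$. Define a partial recursive map $\theta$ on non-empty finite sequences by
$$\theta(i)=i,\qquad \theta(\alpha x)=\nu(\theta(\alpha))\,x\qquad(i,x\in\mathbb N).$$
Call $i$ *blocked* if $\theta(i\beta)$ is defined and dead for some $\beta$. The blocked numbers can be enumerated with oracle $K$, uniformly in $e$. Let $\chi(e)$ be the first number enumerated, if there is one.

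*Parsing.* To parse a non-empty finite sequence $\sigma$, start with $\alpha=\sigma[1]$ and repeat the following steps. They maintain $\theta(\alpha)\preceq\sigma$.

1. Run the computation of $\nu(\theta(\alpha))$ for $|\sigma|$ steps. If it does not halt, or its value has length at least $|\sigma|$, *return* $\alpha$.
2. If its value is not a prefix of $\sigma$, *reject* $\sigma$.
3. Otherwise replace $\alpha$ by $\alpha x$, where $x$ is the entry of $\sigma$ following $\nu(\theta(\alpha))$.

The process terminates because $\theta(\alpha)$ grows in each round.

*The learner.* Let $\mathrm{join}(\rho,p)$ be an effectively obtained index of $\rho\,\varphi_p$. Let $\mathrm{lift}(p)$ be an effectively obtained index of the following program. On input $x$, it searches for $n$ such that $\theta(j\,\varphi_p[n])$ is defined and has length greater than $x$, and outputs the entry at position $x$.

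Define $N=M_{h(e,d,j)}$ as follows. If $\sigma$ is empty or rejected, put $N(\sigma)=L_e(\sigma)$. Otherwise the parse returns some $i\beta$. Write $\sigma=\theta(i\beta)\gamma$ and put
$$N(\sigma)=\begin{cases}\mathrm{lift}(L_d(\beta)),&\text{if }i=j;\\ \mathrm{join}(\theta(i\beta),L_d(\gamma)),&\text{if }i\ne j.\end{cases}$$
This learner is plain and is obtained effectively from $e,d,j$.

(a) Let $f\in\mathbf B(L_e)$, and parse $f$ itself, with no bounds on time or length. By Lemma 6(a), the parse never reaches a dead sequence. If it ran through infinitely many rounds, $f$ would refute arbitrarily long prefixes, contrary to Lemma 6(b). Hence it rejects after finitely many steps. All sufficiently long prefixes of $f$ are then rejected, and $N$ agrees with $L_e$ on them.

(b) Since $j\ne\chi(e)$, either $j$ is not blocked or some $i\ne j$ is blocked.

*Case 1: $j$ is not blocked.* By induction, $\theta(j\beta)$ is defined for all $\beta$. Put
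$$\Theta(g)=\bigcup_n\theta(j\,g[n]).$$
The parse recovers $g$ from $\Theta(g)$, so $\Theta$ is a recursive embedding. Each $\Theta(g)$ refutes infinitely many of its prefixes and therefore lies outside $\mathbf B(L_e)$.

For $t>0$, the parse of $\Theta(g)[t]$ returns $j\,g[n_t]$, where $n_t\to\infty$. Thus $N$ outputs $\mathrm{lift}(L_d(g[n_t]))$. Since $\mathrm{lift}$ maps indices of $g$ to indices of $\Theta(g)$, it follows that $g\in J(L_d)$ implies $\Theta(g)\in J(N)$.

*Case 2: some $i\ne j$ is blocked.* Choose a dead $\rho=\theta(i\beta)$ and put $\Theta(g)=\rho g$. By Lemma 6(a), the range of this embedding avoids $\mathbf B(L_e)$. For large $t$, the parse of $(\rho g)[t]$ returns $i\beta$, and $N$ outputs $\mathrm{join}(\rho,L_d(g[t-|\rho|]))$. Again $g\in J(L_d)$ implies $\Theta(g)\in J(N)$. □

**Corollary 8.** There are uniformly recursive functions $h_0,h_1,\ldots$ such that, for every $e$:

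(a) $I(M_e)\subseteq I(M_{h_j(e)})$ for all $j$ and all $I\in\mathcal I$;

(b) for every $j\ne\chi(e)$, and thus for all but at most one $j$, the learner $M_{h_j(e)}$ infinitely $I$-improves $M_e$ for all $I\in\mathcal I$.

*Proof.* Let $M_d$ be an **Ex**-learner for the constant functions and put $h_j(e)=h(e,d,j)$. Part (a) follows from preservation. If $j\ne\chi(e)$, then $M_{h_j(e)}$ **Ex**-learns infinitely many functions outside $\mathbf B(L_e)$, and $\mathbf B(L_e)$ contains every $I(M_e)$. □

The next corollary uses the observation, going back to Kučera [9], that random choices from sufficiently large ranges avoid the values of a given partial function.

**Corollary 9.** For every $k$ there is an always halting randomised procedure on indices of learners which never loses a function under any $I\in\mathcal I$. With probability at least $1-2^{-k}$, its random source makes it infinitely improve all learners under all these criteria simultaneously.

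*Proof.* On input $e$, choose $j<2^{e+k+1}$ uniformly and output $h_j(e)$. The probability that the choice equals $\chi(e)$ for some $e$ is at most $\sum_e2^{-e-k-1}=2^{-k}$. □

## 4 Sparse Classes and Oracles

We now determine where the need for nonconstructive information arises and how much is needed.

Fix a plain learner $L$ and its function $\nu$. For each $k$, compute
$$\rho_k,\ \nu(\rho_k),\ \nu(\nu(\rho_k)),\ \ldots$$
in succession. Let $\psi_{k,t}$ be the last sequence obtained within $t$ steps, with $\psi_{k,0}=\rho_k$. Put $\psi_k=\bigcup_t\psi_{k,t}$, and let $q_k$ be an effectively obtained index of this partial function.

Let $c(\sigma)$ be the number of prefixes which $\sigma$ refutes when only computations $\varphi_{L(\tau)}(x)$ halting within $|\sigma|$ steps are counted. The function $c$ is recursive and does not decrease under extension. Its limit $c(f)\in\mathbb N\cup\{\infty\}$ along $f$ is the number of prefixes refuted by $f$. In particular, $c(f)$ is finite for $f\in\mathbf B(L)$.

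**Lemma 10.** (a) Each $\psi_k$ is either a finite dead sequence, or a total recursive function with $c(\psi_k)=\infty$ and $\psi_k\notin\mathbf B(L)$.

(b) Suppose that $f\in\mathbf B(L)$, or that $c(f)=\infty$ and $f\ne\psi_k$. Then $\psi_{k,t}$ and $f[t]$ are incomparable for almost all $t$.

*Proof.* Part (a) follows from the definition of $\nu$ and Lemma 6(b). Under either hypothesis of (b), $f$ differs from $\psi_k$ and, by Lemma 6, has no dead prefix. So $f$ and $\psi_k$ disagree at an argument in the domain of $\psi_k$. □

The following theorem weakens the density hypothesis of Case and Fulk [4] to density above some finite sequence. The procedure is not told that sequence.

**Theorem 11.** There is a recursive function $g$ such that, for every $e$, the learner $M_{g(e)}$ preserves $L_e$ and infinitely $I$-improves $M_e$ for each $I\in\mathcal I$ for which $I(M_e)$ is not everywhere sparse.

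*Proof.* Use the above notation with $L=L_e$. On input $\sigma$, the learner $N=M_{g(e)}$ outputs $q_k$ for the least $k\le c(\sigma)$ such that $\psi_{k,|\sigma|}$ is comparable with $\sigma$. If there is no such $k$, it outputs $L(\sigma)$.

On $f\in\mathbf B(L)$, only the finitely many $k\le c(f)$ are considered. Each is eventually ruled out by Lemma 10(b). Hence $N$ preserves $L$.

Now let $f$ be one of the total functions $\psi_k$, and take the least $k$ with $f=\psi_k$. Since $c(f)=\infty$, this $k$ is eventually considered. All smaller numbers are eventually ruled out by Lemma 10(b). Thus $N$ converges on $f$ to $q_k$.

If $I(M_e)$ is not everywhere sparse, there is a $\rho$ all of whose finite extensions are prefixes of members of $\mathbf B(L)$. None of these extensions is dead, so $\psi_k$ is total whenever $\rho\preceq\rho_k$. This gives infinitely many functions in $\mathbf{Ex}(N)\setminus\mathbf B(L)$. □

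The proof of [7, Theorem 31] builds a learner which either copies a given learner or learns a function on which that learner fails. We achieve this with an everywhere sparse class by letting all the diagonalisations $\psi_k$ compete.

**Lemma 12.** From a plain learner $L$ one can effectively construct a plain learner $L^-$ such that $\mathbf B(L^-)$ is everywhere sparse and $L$ does not $I$-improve $L^-$ for any $I\in\mathcal I$.

*Proof.* On input $\sigma$ of length $t$, look for the least $k\le c(\sigma)$ such that
$$\psi_{k,t}\text{ is comparable with }\sigma\qquad\text{or}\qquad\psi_{k,t+1}\ne\psi_{k,t}.$$
Put
$$L^-(\sigma)=\begin{cases}L(\sigma),&\text{if there is no such }k;\\ q_k,&\text{if }k\text{ exists and }\psi_{k,t}\text{ is comparable with }\sigma;\\ z,&\text{otherwise.}\end{cases}$$

*Case 1: every $\psi_k$ is finite.* Let $f\in\mathbf B(L)$. For each of the finitely many $k\le c(f)$, the sequence $\psi_{k,t}$ is eventually constant and incomparable with $f[t]$. So $L^-$ preserves $L$, and $I(L)\subseteq I(L^-)$.

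On an extension of a dead sequence $\psi_k$, every output of $L^-$ is an index of a function with finite domain. This is clear for $z$ and the indices $q_j$, and Lemma 6(a) gives it for the outputs of $L$. Thus no member of $\mathbf B(L^-)$ extends $\psi_k$. Since $\rho_k\preceq\psi_k$ for all $k$, the class is everywhere sparse.

*Case 2: some $\psi_k$ is total.* Let $m$ be the least such $k$. On the function $\psi_m$, each $k<m$ eventually fails both tests, by Lemma 10(b) and the finiteness of $\psi_k$. Also $c(\psi_m)=\infty$. Hence $L^-$ converges to $q_m$, and $\psi_m\in I(L^-)\setminus I(L)$.

For sparseness, we first show that
$$\mathbf B(L^-)\subseteq\{\psi_m\}\cup\{f\in\mathbf B(L)\mid c(f)<m\}.\tag{1}$$
Let $f\in\mathbf B(L^-)$ and $f\ne\psi_m$. On $f$, the learner $L^-$ outputs indices of functions with finite domain only finitely often.

Suppose $c(f)\ge m$. For infinitely many $t$ we have $c(f[t])\ge m$ and $\psi_{m,t+1}\ne\psi_{m,t}$, while $\psi_{m,t}$ is incomparable with $f[t]$. At each such $t$, the output is $z$ or some $q_k$ with $k<m$. These are indices of functions with finite domain, a contradiction.

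Therefore $c(f)<m$. Every output on $f$ which is not taken from $L$ is then an index of a function with finite domain. So almost all outputs are taken from $L$, and $f\in\mathbf B(L)$. This proves (1).

Given any finite sequence, extend it to a $\rho_k$ which is not a prefix of $\psi_m$. If $\psi_k$ is finite, put $\eta=\psi_k$; this sequence is dead. Otherwise choose a finite $\eta$ with $\rho_k\preceq\eta\preceq\psi_k$ and $c(\eta)\ge m$. In either case, (1) shows that no member of $\mathbf B(L^-)$ extends $\eta$. □

An extension procedure has no fixed point with respect to the class learnt. Functions without fixed points were studied by Arslanov [1], and Jockusch, Lerman, Soare and Solovay [8] related them to diagonally non-recursive functions. The lower bound below combines that method with Lemma 12.

**Theorem 13.** For every oracle $A$ and every $I\in\mathcal I$, the following are equivalent.

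(a) There is a total $A$-recursive $H$ such that $M_{H(e)}$ infinitely $J$-improves $M_e$ for all $e$ and all $J\in\mathcal I$.

(b) There is a partial $A$-recursive $H$ such that $H(e)$ is defined and $M_{H(e)}$ $I$-improves $M_e$ whenever $M_e$ is total and $I(M_e)$ is everywhere sparse.

(c) $A$ computes a function which is diagonally non-recursive relative to $K$.

*Proof.* Clearly (a) implies (b).

Assume (b). By the limit lemma, there is a recursive $u$ with $\lim_tu(x,t)=\varphi^K_x(x)$ whenever the right side is defined. Define plain learners
$$N_x(\sigma)=L_{u(x,|\sigma|)}(\sigma).$$
Let $r$ be recursive with $M_{r(x)}=N_x^-$, as given by Lemma 12. Each $M_{r(x)}$ is total and learns an everywhere sparse class. Hence $F(x)=H(r(x))$ is total and $A$-recursive.

Suppose $F(x)=\varphi^K_x(x)=i$. Then $N_x$ and $L_i$ agree on all sufficiently long inputs, so
$$I(N_x^-)\subsetneq I(M_i)\subseteq I(L_i)=I(N_x).$$
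This contradicts Lemma 12. Thus $F$ witnesses (c).

Finally, let $F$ witness (c). Choose a recursive $s$ with $\varphi^K_{s(e)}(y)\simeq\chi(e)$ for all $e,y$. Then $F(s(e))\ne\chi(e)$. By Corollary 8, the function $H(e)=h_{F(s(e))}(e)$ witnesses (a). □

**Corollary 14.** Let $I\in\mathcal I$. No partial $K$-recursive procedure $I$-improves all total learners $M$ for which $I(M)$ is everywhere sparse. On the other hand, the oracles which compute infinite improvements of all learners have measure $1$.

*Proof.* A total function $\varphi^K_x$ is not diagonally non-recursive relative to $K$, as its value at $x$ shows. So the first claim follows from Theorem 13. The second follows from Corollary 9 by letting $k$ tend to infinity. □

In particular, the exception in Corollary 8 cannot be removed. The resulting error probability is optimal as well. With $r$ coin tosses, choosing among $h_0,\ldots,h_{2^r-1}$ fails on each learner with probability at most $2^{-r}$. No procedure using $r$ tosses has a smaller worst-case error, because fixing the tosses gives an effective procedure, which fails on some learner.

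## 5 Constructively Ex-Unionable Classes

In this section the functions to be added are prescribed. Parts (a) and (b) of the next definition are from [7]. In part (c), the union must be formed from the conjectures of the given learner, without access to its program.

**Definition 15.** Let $\mathcal S\subseteq\mathcal R$.

(a) $\mathcal S$ is *constructively* **Ex**-*unionable* if some recursive $h$ satisfies $\mathcal S\cup\mathbf{Ex}(M_e)\subseteq\mathbf{Ex}(M_{h(e)})$ for all $e$.

(b) $\mathcal S$ is *constructively singleton*-**Ex**-*unionable* if some recursive $h$ satisfies $\mathcal S\cup(\{\varphi_e\}\cap\mathcal R)\subseteq\mathbf{Ex}(M_{h(e)})$ for all $e$.

(c) $\mathcal S$ is *obliviously* **Ex**-*unionable* if there is a recursive map $C$, from pairs of equally long finite sequences to $\mathbb N$, with the following property. For all $f,p\in\mathcal R$, if $f\in\mathcal S$ or $p(0),p(1),\ldots$ converges to an index of $f$, then $C(f[t],p[t])$ converges to an index of $f$.

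Property (c) implies (a), by taking $p(t)=L_e(f[t])$. Property (a) implies (b), by using learners with constant output. We first show that the sufficient criterion for (b) in [7] is necessary.

**Theorem 16.** A class is constructively singleton-**Ex**-unionable iff it is in **WConf**.

*Proof.* Every class in **WConf** is constructively singleton-**Ex**-unionable by [7, Theorem 17].

Conversely, let $h$ witness Definition 15(b) for $\mathcal S$. On input $\sigma$, find the first pair $(e,n)$, in a fixed enumeration of $\mathbb N^2$, such that $L_{h(e)}$ is constant on $\{\sigma[t]\mid n\le t\le|\sigma|\}$. Such a pair exists, since $(0,|\sigma|)$ qualifies. Put $P(\sigma)=L_{h(e)}(\sigma)$.

Let $f\in\mathcal R$. A pair which is disqualified on a prefix of $f$ remains disqualified. Some pair is never disqualified, because $L_{h(e)}$ converges on $f$ when $\varphi_e=f$. Hence the choice stabilises on the first such pair $(e',n')$, and $P$ converges to the limit of $L_{h(e')}$ on $f$. So $P$ is weakly confident. If $f\in\mathcal S$, the limit is correct, since every $L_{h(e')}$ learns $\mathcal S$. □

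Membership in $\mathbf{WConf}\cap\mathbf{WRel}$ allows two different learners, while **WConfRel** requires one learner with both properties. The next proof uses locking sequences in the style of Blum and Blum [3], the comparison of mind changes familiar from reliable learning [10], and the standard amalgamation of programs (see [5]).

**Theorem 17.** A class is obliviously **Ex**-unionable iff it is in $\mathbf{WConf}\cap\mathbf{WRel}$.

*Proof.* Let $C$ witness that $\mathcal S$ is obliviously **Ex**-unionable. Then $\mathcal S\in\mathbf{WConf}$ by Theorem 16. Call a finite sequence $\pi$ *locked for $f$* if
$$C(f[|\pi'|],\pi')=C(f[|\pi|],\pi)\quad\text{for all }\pi'\succeq\pi.$$
If $f\in\mathcal R$ and $\pi$ is locked for $f$, this common value is an index of $f$. To see this, continue $\pi$ by repeating an index of $f$. Furthermore, every $f\in\mathcal S$ has a locked sequence. Otherwise, repeated effective search would produce a recursive $p$ on which $C(f[t],p[t])$ changes infinitely often.

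On input $\sigma$, choose the least $k$ with $|\rho_k|\le|\sigma|$ for which no violation of the locking condition for $\rho_k$ is found. Only those $\pi'$ whose length and entries are at most $|\sigma|$ are tested. Any sequence of length $|\sigma|$ passes, so $k$ exists. Output
$$\mathrm{pad}\bigl(C(\sigma[|\rho_k|],\rho_k),k\bigr).$$
This learner converges on $f$ exactly when $f$ has a locked sequence. In that case the choice stabilises on the first locked sequence, so the limit is correct if $f\in\mathcal R$. Hence $\mathcal S\in\mathbf{WRel}$.

Conversely, let $P$ be a weakly confident learner and $Q$ a weakly reliable learner for $\mathcal S$. Replacing ? by $z$, we may assume that $P$ converges on all of $\mathcal R$. By Proposition 4, we may assume that $Q$ is plain.

For a finite set $E$, let $\mathrm{am}(E)$ be an index of the program which runs all programs in $E$ in parallel and returns the first value found. Let $u(\sigma)$ count the changes of conjecture of $Q$ along $\sigma$, and let $v(\pi)$ count the changes between consecutive entries of $\pi$. Put
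$$C(\sigma,\pi)=\begin{cases}Q(\sigma),&\text{if }u(\sigma)\le v(\pi);\\ \mathrm{am}(E),&\text{otherwise.}\end{cases}$$
Here $E$ consists of $P(\sigma)$ and the last entry of $\pi$, omitting any program which produces a value contradicting $\sigma$ within $|\sigma|$ steps.

Suppose $f,p\in\mathcal R$, and either $f\in\mathcal S$ or $p$ converges to an index of $f$. At least one of the nondecreasing sequences $u(f[t])$ and $v(p[t])$ is bounded. Hence one case of the definition applies for almost all $t$.

If it is the first case, then $u(f[t])$ is bounded. So $Q$ converges on $f$, and its limit is correct by weak reliability. If it is the second case, then $v(p[t])$ is bounded, so $p$ converges. As $P$ also converges, $E$ stabilises. Its final value contains an index of $f$ and no program producing a value which contradicts $f$. Therefore $\mathrm{am}(E)$ computes $f$. □

**Proposition 18.** The class
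$$\mathcal S=\{f\in\mathcal R\mid\varphi_{f(0)}=f\text{ and }f(x)=0\text{ for almost all }x\}$$
is in $\mathbf{WConf}\cap\mathbf{WRel}$ but not in **WConfRel**.

*Proof.* Conjecturing $f(0)$ gives a weakly confident learner for $\mathcal S$. Conjecturing a canonical index of the function $\sigma0^\infty$ on input $\sigma$ gives a weakly reliable one.

Suppose $M$ learns $\mathcal S$ and has both properties. By the recursion theorem, construct $\varphi_e$ by setting $\varphi_e(0)=e$ and alternating two steps.

1. Append zeros, one at a time, until $M$ outputs a number on the sequence defined so far.
2. Search for a proper extension on which $M$ has a different output, and extend $\varphi_e$ to it.

The first step always ends, since otherwise $\varphi_e\in\mathcal S$ and $M$ fails to learn it. The second always ends, since otherwise $M$ converges to one index on all recursive extensions of the current sequence, contrary to weak reliability. Thus $\varphi_e$ is total and the outputs of $M$ on it never stabilise. This contradicts weak confidence. □

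So **WConfRel** is not necessary for constructive **Ex**-unionability. We now show that even **WRel** is not necessary.

A *tree* is a prefix-closed set of finite binary sequences, and a *path* is always infinite. Let $E\subseteq\mathbb N$ be finite and let $\sigma$ be a finite binary sequence. An *$(E,\sigma)$-tree* is a decidable tree with three properties:

- all its members are comparable with $\sigma$;
- it has a recursive path;
- none of its paths lies in $\bigcup_{e\in E}\mathbf{Ex}(L_e)$.

We use the following construction, called a *walk*, twice. Its data are a binary sequence $\sigma$, recursive sequences of numbers $d_i$ and finite sets $E_i$, and $(E_i,\rho)$-trees $T_{i,\rho}$ which are decidable uniformly in $i$ and the binary sequence $\rho$.

Start with $\sigma_0=\sigma$. Given $\sigma_i$, put
$$V_i=T_{i,\sigma_i0}\cup T_{i,\sigma_i1},\qquad p_i=L_{d_i}(\sigma_i).$$
Let $\sigma_{i+1}$ be the length-lexicographically least proper extension $\tau\in V_i$ of $\sigma_i$ such that

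(i) $L_{d_i}(\tau)\ne p_i$, or

(ii) $\varphi_{p_i}(|\sigma_i|)$ halts within $|\tau|$ steps with a value different from $\tau(|\sigma_i|)$.

If there is no such $\tau$, the walk *stops at $i$*. For $t\ge|\sigma|$, let $i(t)$ be the largest $i$ such that $\sigma_i$ exists and has length at most $t$. This number is computable, because only binary sequences of length at most $t$ need to be inspected. Let $D$ consist of the proper prefixes of $\sigma$ and all $\tau$ with $|\tau|\ge|\sigma|$ and $\tau\in V_{i(|\tau|)}$.

**Lemma 19.** $D$ is a tree, decidable uniformly in the data, and its members are comparable with $\sigma$.

(a) If the walk stops at $i$, then $D$ and $V_i$ have the same paths. One of these is recursive, and on each of them $L_{d_i}$ converges to an index of a non-total function.

(b) If the walk does not stop, then $f=\bigcup_i\sigma_i$ is the only path of $D$. It is recursive, and $f\notin\mathbf{Ex}(L_d)$ for every $d$ occurring infinitely often among the $d_i$.

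*Proof.* Decidability follows from the computability of $i(t)$. Let $\tau\in D$ with $|\tau|\ge|\sigma|$, and put $i=i(|\tau|)$. All members of $V_i$ are comparable with $\sigma_i$, so $\sigma\preceq\sigma_i\preceq\tau$. Consider a prefix $\tau'$ of $\tau$ with $|\tau'|\ge|\sigma|$, and put $j=i(|\tau'|)$. If $j=i$, then $\tau'\in V_i$. If $j<i$, then $\tau'\preceq\sigma_{j+1}\in V_j$. In both cases $\tau'\in D$, so $D$ is a tree.

(a) The trees $D$ and $V_i$ agree on all lengths from $|\sigma_i|$ onwards. The tree $V_i$ has recursive paths through both $\sigma_i0$ and $\sigma_i1$. Since (i) never holds, $L_{d_i}$ converges to $p_i$ on every path. If $\varphi_{p_i}(|\sigma_i|)$ were defined, a long enough prefix of one of those two paths would satisfy (ii).

(b) The only member of $D$ of length $|\sigma_i|$ is $\sigma_i$, so $f$ is the only path. It is recursive by construction. Suppose $L_d$ converges on $f$ to an index of $f$. For large $i$ with $d_i=d$, the sequence $\sigma_{i+1}$ then satisfies neither (i) nor (ii), a contradiction. □

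**Lemma 20.** Given $E$ and $\sigma$, one can effectively find a decision procedure for an $(E,\sigma)$-tree.

*Proof.* Use recursion on the size of $E$. For $E=\emptyset$, take the prefixes of $\sigma0^\infty$. Otherwise let $d_i$ run cyclically through $E$, put $E_i=E\setminus\{d_i\}$, and obtain the trees $T_{i,\rho}$ recursively. Take the tree $D$ of the resulting walk from $\sigma$.

If the walk does not stop, Lemma 19(b) applies to every member of $E$. If it stops at $i$, Lemma 19(a) supplies a recursive path and shows that $L_{d_i}$ learns no path. The other learners with indices in $E$ learn no path by the choice of $V_i$. □

**Theorem 21.** There is a **Fin**-learnable, constructively **Ex**-unionable class which is not in **WRel**.

*Proof.* For each $n$, run the walk from $1^n0$ with $d_i=n$ and $E_i=\{0,\ldots,i\}$, using the trees of Lemma 20. Denote its tree by $D_n$ and its counter by $i_n(t)$. Let $f_n$ be the union of its sequences $\sigma_i$, and let $g(n)$ be an effectively obtained index of $f_n$. Put
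$$\mathcal S=\{f_n\mid\text{the }n\text{-th walk does not stop}\}.$$
A **Fin**-learner for $\mathcal S$ waits for a prefix $1^n0$ and then outputs $g(n)$.

Suppose $M_n$ is weakly reliable. Then so is $L_n$, and by Lemma 19(a) the $n$-th walk cannot stop. Lemma 19(b) now gives $f_n\in\mathcal S\setminus\mathbf{Ex}(L_n)$, so $M_n$ does not learn $\mathcal S$. Hence $\mathcal S\notin\mathbf{WRel}$.

For unionability, define uniformly in $e$
$$N_e(\tau)=\begin{cases}g(n),&\text{if }1^n0\preceq\tau,\ \tau\in D_n\text{ and }i_n(|\tau|)\ge e;\\ L_e(\tau),&\text{if there is no such }n.\end{cases}$$
On $f_n\in\mathcal S$, the counter tends to infinity, and $N_e$ converges to $g(n)$.

Now let $f\in\mathbf{Ex}(L_e)\setminus\mathcal S$. If $f$ is a path of no $D_n$, then $N_e$ eventually follows $L_e$. If $f$ is a path of $D_n$, then the $n$-th walk stops at some $i$, since $f\notin\mathcal S$. In that case $f$ is a path of $V_i$, and none of $L_0,\ldots,L_i$ learns it. So $e>i$, and $N_e$ follows $L_e$ throughout. Thus $N_e$ **Ex**-learns $\mathcal S\cup\mathbf{Ex}(M_e)$. □

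**Corollary 22.** Let $\mathbf U_{\rm obl}$, $\mathbf U_{\rm con}$ and $\mathbf U_{\rm sing}$ be the collections of obliviously, constructively and constructively singleton-**Ex**-unionable classes. Then
$$\mathbf{WConfRel}\subsetneq\mathbf{WConf}\cap\mathbf{WRel}=\mathbf U_{\rm obl}\subsetneq\mathbf U_{\rm con}\subsetneq\mathbf U_{\rm sing}=\mathbf{WConf}.$$

*Proof.* The class $\{f\in\mathcal R\mid\varphi_{f(0)}=f\}$ lies in $\mathbf U_{\rm sing}\setminus\mathbf U_{\rm con}$ by [7, Corollary 18]. The other claims follow from Theorems 16, 17 and 21 and Proposition 18. □

## 6 Conclusion

Extending a learner requires only that one avoid a single number, the value of a partial $K$-recursive function at its index. Every other number selects a procedure which adds infinitely many functions, and even the exceptional number causes no loss. Conversely, an oracle which extends all learners can avoid the values of any given partial $K$-recursive function. This equivalence is the same throughout the explanatory and behaviourally correct hierarchies, and the difficulty is confined to learners of everywhere sparse classes.

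For prescribed extensions, weak confidence characterises constructive unions with single functions. Separate weakly confident and weakly reliable learners characterise the unions which can be formed from conjectures alone. Access to the program of the given learner allows strictly more classes to be added, and we leave open whether $\mathbf U_{\rm con}$ has a comparably simple description.
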